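# Information Flow Security of Linear Gaussian Control Systems Is Decidable for One Attacker and Undecidable for Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weerakkody, Sinopoli, Kar and Datta measure the detectability of an attack by its information flow, a Kullback–Leibler (KL) divergence rate. We ask when some control policy forces every attack that distorts the Kalman residue with nonvanishing power to generate nonvanishing flow. The plant is known, linear, time invariant and Gaussian, and is in steady state when the attack begins. Attackers have arbitrary linear read and write access and use arbitrary causal strategies. For one attacker there are exactly two possibilities. Either a linear attack built from reflections has positive power and zero flow against every policy, or any full rank IID Gaussian watermark, with one quadratic test, detects all attacks of a prescribed power with exponentially small error. Finitely many Wiener–Hopf indices, computable from rational data, tell which case holds. For five attackers who have their own sensors and a shared random seed, and who can communicate only through the plant, the question is undecidable. This remains true for stable, left invertible plants without unstable zeros.

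## I. Introduction

An attacker of a control system is described by what she can read and what she can write [2]. The defender may respond actively, for instance by adding a secret watermark to the input [3]. Weerakkody, Sinopoli, Kar and Datta [1] placed both sides in one framework by adapting information flow analysis from software security. Their motivation was that adversaries with different information and capabilities had not been classified by detectability. They analyzed zero dynamics, false data injection and replay attacks.

Later work has covered further cases. Bai, Pasqualetti and Gupta [5] bound the damage of actuator attacks with a given divergence rate. Satchidanandan and Kumar [6] prove that watermarking limits arbitrary undetected sensor attacks to zero power, for single input single output plants and for fully observed plants with a full rank input matrix. Hespanhol et al. [7] allow general plants but restrict the form of the attack. Attacks that preserve the residue distribution are designed in [8], [9]. Recent papers study optimal attacks on a likelihood detector [10], pathwise stealth under limited disclosure [11], and decentralized attacks on static estimators [12]. To our knowledge, no necessary and sufficient condition covers all access patterns, attack strategies and control policies.

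We give such a condition for one attacker, and prove that no effective one exists for a small coalition.

First, in Section V, we identify an obstruction called a *mirror*. It is a random variable that the attacker can read regardless of the control input, and whose trace in the residue she can still reverse. A mirror yields an attack of positive power and zero flow under every policy.

Next, in Section VI, we show that there is no other obstruction. Without a mirror, an arbitrarily weak full rank Gaussian watermark forces a positive flow from every attack of positive power, including nonlinear and randomized ones.

Finally, in Section VII, we consider five attackers who agree on a plan but do not pool their observations. We turn any Diophantine equation into a plant that they can attack with zero flow if the equation is solvable, and that is secure otherwise. Hence no system of checkable certificates is both sound and complete for coalitions.

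Several ingredients are borrowed. The mirror attack extends the sign flip of [8], and its sequence of reflections is the overrelaxation step of [13]. The factorization is classical [14], and related index conditions describe badly approximable functions [15]. That signaling makes decentralized problems hard is known from [16] and, for finite state programs, from [17]. Our reduction uses a Gaussian linearity test in the spirit of [18] and the encoding of a matrix by four subspaces [19].

Sections II and III give the system and attack models, and Section IV defines security. Section VIII concludes. The longer proofs are in the appendices.

## II. System Model

The plant is

$$x_{k+1}=Ax_k+Bu_k+B^aa_k+w_k,\qquad y_k=Cx_k+D^aa_k+v_k. \tag{1}$$

Here $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$, and $a_k$ collects the attacker's actuator and sensor inputs. The noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are IID and independent.

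We assume that $(A,B)$ is stabilizable. We also assume that the steady state Kalman filter exists, with gain $K$, invertible innovation covariance $\mathcal P$, and stable $\bar A=A-AKC$. Its normalized residue is $z_k=\mathcal P^{-1/2}(y_k-C\hat x_{k|k-1})$.

Fix any $L$ with $A+BL$ stable and any $\mathcal Q\succ0$. The *watermarking policy* is

$$u_k=L\hat x_{k|k}+\mathcal Q^{1/2}e_k, \tag{2}$$

where $e$ is a secret IID standard normal sequence. For $k<0$ the loop runs under (2), in steady state and without attack. From time $0$ the defender is free.

**Definition 1.** A *policy* chooses each $u_k$, $k\ge0$, as a measurable function of $y_{\le k}$, $u_{<k}$ and a secret key. The key includes $e$ and is independent of all noises.

A superscript $0$ marks signals of the stationary loop under (2) without attack.

A filter $F(\zeta)=\sum_jF_j\zeta^j$ acts by $(Fs)_k=\sum_jF_js_{k-j}$. It is *causal* if $F_j=0$ for $j<0$, *anticausal* if $F_j=0$ for $j>0$, and *strictly anticausal* if $F_j=0$ for $j\ge0$. A rational function without poles on the unit circle is identified with its Fourier series.

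## III. Attack Model

The attacker knows the model and the policy. At all times, including negative ones, she reads

$$o_k=C^ox_k+v^o_k .$$

The triples $(w_k,v_k,v_k^o)$ are IID, centered and jointly Gaussian, possibly with singular covariance. Thus $o_k$ may contain true values of the defender's sensors, as in [1], and readings of her own sensors. After augmenting the state it may also contain components of $u_{k-1}$.

**Definition 2.** An *attack* has $a_k=0$ for $k<0$. For $k\ge0$ it chooses $a_k$ as a measurable function of $o_{\le k}$ and a random seed, which is independent of the noises and the key. For a *coalition*, $a$ and $o$ are divided into blocks $a^j$ and $o^j$, and $a^j_k$ depends only on $o^j_{\le k}$ and the common seed.

The estimation error does not depend on $u$. Under every policy, therefore,

$$z=z^0+\delta,\qquad \delta=Ga,\qquad G=\mathcal P^{-1/2}\big[D^a+\zeta C(I-\zeta\bar A)^{-1}(B^a-AKD^a)\big].$$

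The sequence $z^0$ is IID standard normal and is a function of the noises alone. We exclude the trivial case $G=0$.

## IV. Information Flows and Distortion

The defender's record at time $T$ consists of the key, $y_{\le T}$ and $u_{<T}$. It determines, and is determined by, the key and $z_{\le T}$. Let $\mathbb D^a_T$ and $\mathbb D_T$ be its laws with and without attack.

**Definition 3.** The *information flow* and the *distortion power* are

$$IF_T=\frac{D_{KL}(\mathbb D^a_T\,\|\,\mathbb D_T)}{T+1},\qquad DP_T=\frac1{T+1}\sum_{k=0}^T\mathbb E|\delta_k|^2 .$$

The first is the measure of [1], averaged over the key and with the past included in the record. Our lower bounds use only $z_{0:T}$ and $e_{0:T}$, so including the past is inessential. The second is the expected form of the distortion measure in [6].

**Definition 4.** A policy *secures* the system if for every $\eta>0$ there are $\epsilon>0$ and $T_0$ such that, for $T\ge T_0$, every attack with $DP_T\ge\eta$ has $IF_T\ge\epsilon$. The system is *exposed* if a single attack has $\liminf_T DP_T>0$ and $IF_T=0$ for all $T$, under every policy.

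In the language of [1], these are a conditional strong flow and a conditional $0$-weak flow.

Distortion does not register zero dynamics attacks, which are already understood [4]. They are absent when

$$\begin{bmatrix}\lambda I-A&-B^a\\ C&D^a\end{bmatrix}\text{ has full column rank for all }|\lambda|\ge1. \tag{3}$$

Under (3), $G$ has a stable left inverse with a fixed delay, so small distortion implies a small attack input. Our results on one attacker do not need (3).

We use two standard inequalities [20]. If $S$ is a function of the record that is bounded below or integrable under attack, then for $\lambda>0$

$$\lambda\,\mathbb E_{\mathbb D_T^a}S\le (T+1)IF_T+\log\mathbb E_{\mathbb D_T}e^{\lambda S}. \tag{4}$$

If $g\sim\mathcal N(0,\Sigma)$ and $|\lambda|\,\|\Sigma\|\le1/4$, then

$$\log\mathbb E\,e^{\lambda(|g|^2-\operatorname{tr}\Sigma)}\le2\lambda^2\operatorname{tr}\Sigma^2. \tag{5}$$

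## V. Stealthy Adversarial Behavior

This section and the next concern one attacker. Let $\mathcal O_k$ be the closed linear span of the entries of $o^0_{\le k}$.

**Definition 5.** A *mirror* is a variable $\xi\in\mathcal O_0$ of unit variance such that:

1. $\xi$ is uncorrelated with every $e_j$;
2. the sequence $\gamma_j=\mathbb E[z^0_j\xi]$, $j\in\mathbb Z$, is nonzero and equals $Gg$ for some sequence $g$ supported on $j\ge0$.

**Theorem 6.** *If a mirror exists, the system is exposed by a deterministic linear attack.*

*Proof.* Let $\xi_k$ be the shift of $\xi$ by $k$ steps, and let $\rho_j=\mathbb E[\xi_0\xi_j]$.

We first show that the attacker knows $\xi_k$ at time $k\ge0$ under any policy. Write $\xi_k=\xi'+\sum_{j=0}^kh_j^To^0_j$ with $\xi'\in\mathcal O_{-1}$. Expand each $o_j^0$ by (1), starting from $x_0$. Then $\xi_k$ is a linear function of $\xi'$, $x_0$ and the noises, plus a term $\sum_{j=0}^{k-1}\lambda_j^Tu_j^0$. If $\lambda_J$ were the last nonzero coefficient, we would have $\mathbb E[\xi_ke_J^T]=\lambda_J^T\mathcal Q^{1/2}\neq0$. So the inputs do not enter. The same formula therefore returns $\xi_k$ under any policy, once the attacker subtracts the open loop effect of her own inputs from $o$.

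She plays

$$\sigma_k=\xi_k-2\sum_{j=0}^{k-1}\rho_{k-j}\sigma_j,\qquad a_k=-2\sum_{j=0}^kg_{k-j}\sigma_j .$$

Each $\xi_k$ lies in the Gaussian Hilbert space spanned by the noises. On this space define the reflections $\mathcal R_kX=X-2\mathbb E[X\xi_k]\xi_k$, and put $U_k=\mathcal R_0\cdots\mathcal R_k$ and $U_{-1}=I$. Induction gives

$$\sigma_k=U_{k-1}\xi_k,\qquad U_kX=X-2\sum_{j=0}^k\mathbb E[X\xi_j]\sigma_j .$$

Since $\mathbb E[z_k^0\xi_j]=\gamma_{k-j}$ vanishes for $j>k$, we get $z_k=U_Tz^0_k$ for all $k\le T$. An orthogonal map preserves joint Gaussian laws. Hence $z_{\le T}$ has its nominal law and is independent of the key, so $IF_T=0$.

Let $\gamma_d$ be the first nonzero term of $\gamma$. Then $\delta_{k+d}$ is $-2\gamma_d\xi_k$ plus a linear function of $\xi_{0:k-1}$. Thus

$$\mathbb E|\delta_{k+d}|^2\ge4|\gamma_d|^2\operatorname{Var}(\xi_0\mid\xi_{<0}).$$

The right side is positive because $(\xi_k)$ is a nonzero one-sided moving average of independent noise. ∎

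In [1, Sec. VI], zero flow attacks are identified with a failure of left invertibility. This identification does not hold for attackers who read the plant. With $B=0$ and a centered initial state, negating all sensors is already a counterexample.

A less obvious example has honest sensors. With independent scalar noises of positive variance, let

$$x^1_{k+1}=w_k,\quad x^2_{k+1}=x^1_k,\quad x^3_{k+1}=u_k+a_k,\quad y=x^1-\beta x^2+x^3+v,\quad o=x^1+v^o .$$

Condition (3) holds, and each disturbance reaches $y$ before the attacker can respond to it. The residue is a causal and causally invertible filter of $y_k-u_{k-1}$. For $\xi=\sum_{j\le0}f_jo_j$, the covariance of $y^0_j-u^0_{j-1}$ with $\xi$ is proportional to $f_j-\beta f_{j-1}$. A mirror needs this to vanish for $j\le0$ but not identically. So a mirror exists exactly when $|\beta|>1$, however noisy the attacker's sensor is.

For the channel taps considered in [1], mirrors have a simple form.

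**Lemma 7.** *Suppose $o_k$ consists of true values of some sensors and previous values of some inputs. Let $I_s$ be the columns of the identity belonging to unread sensors, and $B_s$ the columns of $B$ belonging to unread inputs. A mirror exists if and only if there is a vector $\gamma\ne0$ such that $(\gamma,0,0,\dots)$ has the form $Gg$ with $g$ causal, and*

$$\gamma^T\mathcal P^{-1/2}\begin{bmatrix}I_s& C\bar A^jAKI_s& C\bar A^jB_s\end{bmatrix}=0,\qquad 0\le j<n. \tag{6}$$

*Proof.* The processes $(y^0,u^0)$ and $(z^0,e)$ are stable causal filters of each other, and the second is white. A mirror is orthogonal to $e$ and $z^0_{<0}$, so it equals $\gamma^Tz_0^0$ for some $\gamma$. Its covariance sequence is then $(\gamma,0,\dots)$.

The spectral density of $(y^0,u^0)$ is bounded above and away from zero, so expansions in this process are unique. Hence $\gamma^Tz^0_0\in\mathcal O_0$ exactly when its Kalman filter coefficients on the unread signals vanish. By the Cayley–Hamilton theorem, this is (6). ∎

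Thus a tapping attacker must be able to read and write the same direction of the residue.

## VI. Active Detection of Adversarial Behavior

We describe reading and writing by two rational matrices. Put $s=(z,e)$, so that $s^0$ is standard white noise.

The process $o^0$ has a bounded rational spectral density. By spectral factorization [21], $o^0=\Phi\iota$, where $\iota$ is standard white noise and $\iota_{\le k}$ spans $\mathcal O_k$. The matrix $\Phi$ is rational, has no poles in the closed unit disc, and has full column rank in the open disc. Define

$$H=\sum_j\mathbb E[s_j^0\iota_0^T]\,\zeta^j .$$

Then $H$ is rational, it is a contraction on the circle, and $\mathbb E[s^0\mid\iota]=H\iota$.

The Smith–McMillan form [22] gives

$$\begin{bmatrix}G\\0\end{bmatrix}=V\begin{bmatrix}D\operatorname{diag}(\omega_i)&0\\0&0\end{bmatrix}V',\qquad D=\operatorname{diag}(\zeta^{d_i}),\quad d_i\ge0 .$$

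Here $V,V'$ are unimodular polynomial matrices, and each $\omega_i$ has neither a zero nor a pole at $0$. Put $\Theta=V\begin{bmatrix}D\\0\end{bmatrix}$. Then $s=s^0+\Theta b$, where $b=[\operatorname{diag}(\omega_i)\ \ 0]V'a$ as formal power series. The map $a\mapsto b$ is causal and onto.

**Lemma 8.** *There is a finite, possibly empty, list of integers $\kappa_i$, computable when the data are rational, with the following properties.*

*(a) If some $\kappa_i\ge0$, there is a variable that is a mirror for every choice of $(L,\mathcal Q)$.*

*(b) Otherwise there are constants $C_0,\nu_0$ and a strictly anticausal rational filter $\Omega$ such that, for every $t\in(0,\frac12]$, some rational filter $M$ without poles on the circle satisfies:*

1. *$\Psi=M\Theta$ is causal, and $\Psi^*\Psi\succeq I+\Theta^*\Theta$ on the circle;*
2. *$MH=\Omega+\Upsilon$, with $\|\Upsilon\|_\infty\le C_0$ and $\sum_j\|\Upsilon_j\|^2\le C_0t$;*
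3. *$\mu:=1+\sum_j(1+|j|)\|M_j\|\le C_0t^{-\nu_0}$.*

*Proof.* See Appendix I. ∎

In case (b), the nominal value of $(Ms)_k$ is almost unpredictable for the attacker at time $k$. Her contribution $(\Psi b)_k$ is fixed by that time. She therefore cannot cancel the nominal signal, and the two energies add.

To measure this energy from finite data, let $\mathcal T=V\mathbf 1_{[0,T]}V^{-1}\mathbf 1_{[0,\infty)}$, where the indicators restrict time. The sequence $\mathcal Ts$ depends only on $s_{0:T}$. It equals $s$ on $[0,T]$ and vanishes elsewhere, except on a bounded number of steps after $T$. With the norm of $\ell^2(\mathbb Z)$, define

$$S_T=\|M\mathcal Ts\|^2-\mathbb E\|M\mathcal Ts^0\|^2 .$$

**Theorem 9.** *Suppose all $\kappa_i<0$ and the defender uses (2). There are $c,\nu>0$, depending only on the model, $L$ and $\mathcal Q$, such that every attack satisfies*

$$IF_T\ \ge\ c\,\min(1,DP_T)^{\nu}-\frac1{T+1}\qquad\text{for all }T.$$

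*Moreover, for each $\eta\in(0,1]$ one can choose $t$ so that the detector which alarms when $S_T\ge\eta(T+1)/4$ satisfies, for all $T$ and all attacks,*

$$\Pr(\text{false alarm})\le e^{-c\eta^\nu(T+1)},$$

$$\Pr\Big(\sum_{k=0}^T|\delta_k|^2\ge\eta(T+1)\text{ and no alarm}\Big)\le e^{1-c\eta^\nu(T+1)} .$$

*Proof.* See Appendix II. ∎

No ergodicity or moment condition is imposed on the attack. The classification follows.

**Corollary 10.** *For one attacker the following are equivalent:*

1. *some policy secures the system;*
2. *there is no mirror;*
3. *all $\kappa_i$ are negative;*
4. *the watermarking policy (2) secures the system.*

*If they fail, the system is exposed. They do not depend on $(L,\mathcal Q)$, and they are decidable for rational data.*

*Proof.* The implications $1\Rightarrow2\Rightarrow3\Rightarrow4$ are Theorem 6, Lemma 8(a) and Theorem 9, and $4\Rightarrow1$ is trivial. The remaining claims follow from Theorem 6 and Lemma 8. ∎

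For example, let the attacker read and write every sensor and read no input, as in [6]. By Lemma 7, the plant can be secured exactly when $[CB\ \ C\bar AB\ \cdots\ C\bar A^{n-1}B]$ has rank $m$.

## VII. Colluding Adversaries

The members of a coalition can affect one another's observations through the plant. This rules out any analogue of Corollary 10.

By a *Diophantine system* we mean finitely many equations of the forms $n_i=1$, $n_i+n_j=n_l$ and $n_in_j=n_l$, in nonnegative integers. Solvability is undecidable, and the unsolvable systems are not recursively enumerable [23].

**Theorem 11.** *From any Diophantine system one can compute a plant with rational data and a coalition of five attackers such that:*

*(a) if the Diophantine system is solvable, the plant is exposed;*

*(b) if it is not solvable, every policy secures the plant.*

*The plant has nilpotent $A$, $R=I$ and $D^a=0$, and it satisfies (3). The attackers read linear functions of the state, with $v^o=0$.*

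The plant will force a stealthy coalition to act linearly, with gains that satisfy a recurrence. Given $d_1,\dots,d_r\in\{0,1\}$ and matrices $E_1,E_2$, the recurrence for $\theta_k\in\mathbb R^r$, $k\ge0$, is

$$E_1\theta_k+E_2\psi_k=0,\qquad \psi_{i,k}=\begin{cases}\theta_{i,k}^2&\text{if }d_i=0,\\ \theta_{i,k+1}&\text{if }d_i=1.\end{cases} \tag{7}$$

**Lemma 12.** *From a Diophantine system one can compute $r$, $(d_i)$ and rational $E_1,E_2$ with the following properties.*

*(a) If the system is solvable, (7) has a solution in $[-2,0]^r$ in which $\theta_{1,k}$ is a negative constant and $\theta_{i,0}=0$ whenever $d_i=1$.*

*(b) If it is not solvable, every stationary random solution of (7) has $\mathbf 1^T\theta_k=0$ almost surely.*

*Proof.* See Appendix III. ∎

We now build the plant. Let $X_k,Y_k\in\mathbb R^r$ be states that are redrawn as independent standard normal vectors at each step. Put

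$$Z=\operatorname{diag}(\zeta^{d_i}),\qquad\Lambda=\operatorname{diag}(1,\dots,r),\qquad\Gamma_1=\operatorname{diag}(d_i),\qquad\Gamma_0=I-\Gamma_1 .$$

Let $X^\perp_k$ be the component of $X_k$ orthogonal to $\mathbf 1$, and let $W_k=Y_k-\Gamma_0a^1_k-\Gamma_1X_k$. There are five attackers and five blocks of sensors.

| $j$ | Reading $o^j_k$ | Block $j$ of $y_{k+1}-u_k-v_{k+1}$ |
|---|---|---|
| 1 | $X_k$ | $X_k+a^1_k$ |
| 2 | $Y_k$ | $Y_k+a^2_k$ |
| 3 | $(X+ZY)_k$ | $\varepsilon^3_k=(a^3-a^1-Za^2)_k$ |
| 4 | $(X+\Lambda ZY)_k$ | $\varepsilon^4_k=(a^4-a^1-\Lambda Za^2)_k$ |
| 5 | $X^\perp_{k-1},\ W_{k-1}$ | $\varepsilon^5_k=a^5_k-(E_1a^1+E_2a^2)_{k-1}$ |

All other states are delay registers, so $A$ is nilpotent. The transfer matrix from $a$ to $y$ is $\zeta$ times a triangular polynomial matrix with unit diagonal, so (3) holds. Without attack, $y_{k+1}-u_k$ is white. Hence $z_{k+1}$ is $y_{k+1}-u_k$ with its first two blocks divided by $\sqrt2$.

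Attackers 3, 4 and 5 must cancel side effects of the first two. This will force $a^1$ and $a^2$ to be linear, to be diagonal, and to obey (7), respectively.

*Proof of Theorem 11.* For (a), take $\theta$ from Lemma 12(a) and set

$$a^1_{i,k}=\theta_{i,k}X_{i,k}+n^1_{i,k},\qquad a^2_{i,k}=\theta_{i,k+d_i}Y_{i,k}+n^2_{i,k}.$$

The offsets $n^1,n^2$ are independent centered Gaussians drawn from the seed. The offset accompanying a gain $\theta$ has variance $1-(1+\theta)^2$. Then $X+a^1$ and $Y+a^2$ are again independent standard white sequences.

Apart from known offsets, $(a^1+Za^2)_{i,k}$ equals $\theta_{i,k}o^3_{i,k}$. This also holds at $k=0$, by the initial condition on $\theta$. So attacker 3 can make $\varepsilon^3=0$. In the same way attacker 4 can make $\varepsilon^4=0$.

Apart from known offsets, $o^5_{k+1}$ is a linear function of $(X_k,Y_k)$ whose kernel is spanned by $(\mathbf 1,\ \Gamma_0\theta_k+\Gamma_1\mathbf 1)$. On this vector, the linear part of $E_1a_k^1+E_2a_k^2$ takes the value $E_1\theta_k+E_2\psi_k=0$. So attacker 5 can compute $E_1a_k^1+E_2a_k^2$ and make $\varepsilon^5=0$.

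The residue thus has its nominal law and is independent of the key, under every policy. The distortion power is positive because $\mathbb E(a^1_{1,k})^2=-2\theta_{1,k}$.

Part (b) is proved in Appendix IV. ∎

**Corollary 13.** *For five attackers and rational data, no algorithm distinguishes exposed systems from systems that every policy secures. The securable systems are not recursively enumerable.*

In particular, every sound method based on finite, algorithmically checkable certificates fails to certify some secure linear Gaussian plant.

## VIII. Conclusion

For one attacker of a linear Gaussian plant, security in the sense of Definition 4 reduces to an algebraic test. Reflections suffice for the attacker, and Gaussian watermarks suffice for the defender. For five attackers the same question is undecidable.

The cases of two, three and four attackers remain open, as does that of coalitions restricted to channel taps. We have not optimized the exponent $\nu$ or treated defenders who alter the plant. We have also measured residue distortion only, and an attack that distorts the residue need not raise a particular control cost.

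## Appendix I: Proof of Lemma 8

Auxiliary notation is local to each appendix. Besides the Smith form, we use row reduction [22]. It writes a polynomial matrix of full row rank as $U\operatorname{diag}(\zeta^{k_i})N$, where $U$ is unimodular and $N$ is a polynomial in $\zeta^{-1}$ with full row rank at $\infty$.

**The indices.** Let $W=\operatorname{diag}(D^{-1},I)V^{-1}$, and partition

$$W\Theta=\begin{bmatrix}I\\0\end{bmatrix},\qquad WH=\begin{bmatrix}F_1\\F_2\end{bmatrix}.$$

By the Smith form in the variable $\zeta^{-1}$, the kernel of $F_2$ over the rational functions has a basis matrix $Y$ with a left inverse $Y^L$, both polynomial in $\zeta^{-1}$. The matrix $F_1(I-YY^L)$ vanishes on this kernel, so it equals $JF_2$ for some rational $J$.

We claim that

$$F_1Y=F_+\begin{bmatrix}\operatorname{diag}(\zeta^{\kappa_i})F_-\\0\end{bmatrix}, \tag{8}$$

where:

- $F_+$ is square, has no poles in the closed disc, and is invertible in the open disc;
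- $F_-$ and some right inverse $F_-^R$ have no poles in $|\zeta|\ge1$, including $\infty$.

If $F_1Y$ is zero or empty, take $F_+=I$ and no indices. Otherwise write $F_1Y=P/(d_+d_-)$, where $P$ is polynomial and the scalar polynomials $d_+$ and $d_-$ have their roots outside and inside the circle, respectively. Split the Smith form of $P$ as

$$P=U_1\begin{bmatrix}\Lambda_+\Lambda_-&0\\0&0\end{bmatrix}U_2,$$

with the roots in $|\zeta|\ge1$ placed in $\Lambda_+$ and the others in $\Lambda_-$. Row reduce $[\Lambda_-\ \ 0]U_2=U_3\operatorname{diag}(\zeta^{k_i})N$. Then (8) holds with

$$F_+=U_1\operatorname{diag}(\Lambda_+U_3,I)/d_+,\qquad F_-=\zeta^{\deg d_-}N/d_-,\qquad\kappa_i=k_i-\deg d_- .$$

The matrix $N$ has full row rank throughout $|\zeta|\ge1$, including $\infty$. Its Smith form in $\zeta^{-1}$ therefore supplies $F_-^R$.

For rational data, all these steps are effective over the real algebraic numbers. The Kalman filter and $\Phi$ can be computed there as well. Indeed, for each degree bound their defining properties are first order conditions over the reals, so a search using quantifier elimination finds them [24].

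**A notch filter.** For a real polynomial $\pi=\prod_i(1-\zeta/\zeta_i)$ with all $|\zeta_i|=1$, put $\phi=\pi(\zeta)/\pi((1-t)\zeta)$. Each factor of $\phi$ is bounded by $2$ on the circle and differs from $1$ by at most $\sqrt t$ in $L^2$. Hence

$$\|\phi\|_\infty=O(1),\qquad\|1-\phi\|_2^2=O(t). \tag{9}$$

**Part (a).** Suppose $\kappa_i\ge0$, and let $f$ be column $i$ of $YF_-^R$. It is anticausal and square summable. By (8), $Hf=\Theta g$, where $g$ is $\zeta^{\kappa_i}$ times column $i$ of $F_+$. This $g$ is causal and nonzero. The covariance sequence of $s^0$ with $\xi=\sum_{j\le0}f_j^T\iota_j$ is $Hf$. Since $a\mapsto b$ is onto, $\xi$ is a mirror after normalization.

The matrix $\Phi$ has a rational left inverse without poles in the open disc. So for some $\pi$ as above, the process $\pi\xi$ equals $ho^0$, with $h$ rational, causal and stable. The transfer matrix from $e$ to $u^0$ is invertible as a rational matrix. Orthogonality of $\xi$ to $e$ therefore forces $h$ to annihilate the open loop transfer matrix from $u$ to $o$.

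It follows that $ho^0$ is the same function of the noises for every $(L,\mathcal Q)$. So $(\phi\xi)_0$ lies in $\mathcal O_0$ for every such pair. By (9) it converges to $\xi$ as $t\to0$, and $\xi$ is a mirror for every pair.

**Part (b).** Suppose all $\kappa_i<0$, and put $M^\circ=F_+^{-1}[I\ \ {-J}]W$. Then $M^\circ\Theta=F_+^{-1}$, and

$$M^\circ H=F_+^{-1}F_1YY^L=\begin{bmatrix}\operatorname{diag}(\zeta^{\kappa_i})F_-Y^L\\0\end{bmatrix}=:\Omega^\circ$$

is strictly anticausal. Choose $\pi$ so that $\pi M^\circ$ has no poles on the circle. For a constant $\alpha$, set

$$M=\alpha\begin{bmatrix}\phi M^\circ\\(1-\phi)[I\ \ 0]W\end{bmatrix}.$$

Then

$$\Psi=\alpha\begin{bmatrix}\phi F_+^{-1}\\(1-\phi)I\end{bmatrix},\qquad MH=\alpha\begin{bmatrix}\Omega^\circ\\0\end{bmatrix}+\alpha(1-\phi)\begin{bmatrix}-\Omega^\circ\\F_1\end{bmatrix}.$$

The filter $\Psi$ has no poles in the closed disc. Since $F_+$ is bounded and $|\phi|^2+|1-\phi|^2\ge\frac12$, property 1 holds for a large $\alpha$ independent of $t$. Property 2 follows from (9). Finally, the norm $\sum_j(1+|j|)\|F_j\|$ is submultiplicative, and it equals $t^{-2}$ for $(1-(1-t)\zeta/\zeta_i)^{-1}$. This gives property 3. ∎

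## Appendix II: Proof of Theorem 9

Put $N=T+1$ and $\mathcal E=\sum_{k=0}^T|\delta_k|^2$. The letter $C$ denotes constants independent of $t$, $T$ and the attack.

Let $\mathcal F_k$ be generated by the seed and $\iota_{\le k}$. Under (2), $o-o^0$ is a strictly causal linear function of $a$. By induction, $a_k$ is $\mathcal F_k$-measurable. The process $s^\perp=s^0-H\iota$ is independent of $\mathcal F_\infty$ and has covariance at most the identity.

**Decomposition.** Replace $b_{i,k}$ by zero when $k+d_i>T$. Then $b$ is adapted, is supported in $[0,T]$, and satisfies $\mathcal Ts=\mathcal Ts^0+\Theta b$. The sequence $p=\Psi b$ is adapted, vanishes for $k<0$, and decays geometrically. By property 1,

$$\|p\|^2\ge\|b\|^2+\mathcal E .$$

Let $S^0$ be the value of $S_T$ without attack. Expanding the square gives

$$S_T=S^0+\|p\|^2+2\langle p,\Omega\iota+Ms^\perp\rangle+2\langle p,\mathbf 1_{[0,T]}\Upsilon\iota\rangle+2\langle b,\beta\rangle,$$

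where

$$\beta=\mathbf 1_{[0,T]}\Psi^*\big(\mathbf 1_{(T,\infty)}\Upsilon\iota+M(\mathcal T-I)s^0\big).$$

Apply $2|xy|\le x^2/8+8y^2$ to the last two inner products. This yields

$$\mathcal E/2-S_T\le-S^0+Z_1+Z_2, \tag{10}$$

where

$$Z_1=-2\langle p,\Omega\iota+Ms^\perp\rangle-\tfrac14\|p\|^2,\qquad Z_2=8\|\mathbf 1_{[0,T]}\Upsilon\iota\|^2+8\|\beta\|^2 .$$

We bound the exponential moments of the three terms for $0\le\lambda\le c_0\mu^{-4}$, where $c_0$ is a small constant.

**The term $S^0$.** The covariance of $M\mathcal Ts^0$ has rank at most $CN$ and norm at most $C\mu^2$. By (5),

$$\log\mathbb Ee^{\pm\lambda S^0}\le C\lambda^2\mu^4N. \tag{11}$$

**The term $Z_1$.** Fix $j\ge1$. The vector $\iota_{k+j}$ is independent of $\mathcal F_{k+j-1}$, and $p_k$ is measurable with respect to that field. The exponential supermartingale inequality gives, for every real $\vartheta$,

$$\mathbb E\exp\Big(\vartheta\sum_kp_k^T\Omega_{-j}\iota_{k+j}-\tfrac12\vartheta^2\|\Omega_{-j}\|^2\|p\|^2\Big)\le1 .$$

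Let $\bar\omega=\sum_j\|\Omega_{-j}\|$. For each nonzero coefficient, replace $\vartheta$ by $\vartheta\bar\omega/\|\Omega_{-j}\|$, and average with weights $\|\Omega_{-j}\|/\bar\omega$. By convexity,

$$\mathbb E\exp\big(\vartheta\langle p,\Omega\iota\rangle-\tfrac12\vartheta^2\bar\omega^2\|p\|^2\big)\le1 .$$

Given $\mathcal F_\infty$, the variable $\langle p,Ms^\perp\rangle$ is centered Gaussian with variance at most $\mu^2\|p\|^2$. Taking $\vartheta=-2\lambda$, we obtain $\mathbb Ee^{\lambda Z_1}\le1$ whenever $8\lambda(\bar\omega^2+\mu^2)\le1$.

**The term $Z_2$.** The sequences $\mathbf 1_{(T,\infty)}\Upsilon\iota$ and $(\mathcal T-I)s^0$ vanish on $[0,T]$ and have uniformly bounded variances. Hence $(\mathbb E|\beta_k|^2)^{1/2}$ is at most $C$ times the sum of the coefficient norms of $\Psi^*$ and $\Psi^*M$ over lags $|j|>\min(k,T-k)$. The sum of these bounds over $k$ is at most $C\mu^2$, so $\mathbb E\|\beta\|^2\le C\mu^4$.

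By property 2, $Z_2$ is thus the squared norm of a Gaussian vector whose covariance has trace at most $C(tN+\mu^4)$ and norm at most $C\mu^4$. By (5),

$$\log\mathbb Ee^{\lambda Z_2}\le C\lambda(tN+\mu^4).$$

**Conclusion.** Apply Hölder's inequality to (10), after reducing $c_0$:

$$\log\mathbb Ee^{\lambda(\mathcal E/2-S_T)}\le C\lambda(\lambda\mu^4N+tN+\mu^4). \tag{12}$$

Choose $t=c_1\eta$ and $\lambda=c_1\eta\mu^{-4}$ with $c_1$ small. The right side of (11) is then at most $\lambda\eta N/8$, and that of (12) is at most $1+\lambda\eta N/8$. By property 3, $\lambda\eta/8\ge c\eta^\nu$ with $\nu=2+4\nu_0$. Markov's inequality gives both probability bounds.

For the flow bound, we may assume $IF_T<\infty$ and $DP_T>0$. By (4) and (11),

$$\lambda\,\mathbb ES_T\le N\,IF_T+\lambda\eta N/8 .$$

By (12) and Jensen's inequality,

$$\lambda\,\mathbb E(\mathcal E/2-S_T)\le1+\lambda\eta N/8 .$$

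Adding these with $\eta=\min(1,DP_T)$ gives $IF_T\ge\lambda\eta/4-1/N$. ∎

## Appendix III: Proof of Lemma 12

**A quadratic recurrence.** At each time we use a real variable $\tau$ and a vector $V$. The coordinates of $V$ are a unit $t$ and, for each Diophantine unknown $n_j$, a value $q_j$ and a counter $c_j$. A superscript $-$ denotes the previous time. Impose

$$t=\tau^2,\qquad t^-(t-t^-)=0,\qquad t^-(q_j-q_j^-)=0, \tag{13}$$

$$(c_j-c_j^--t^-)\,(c_j^--q_j^-)=0,\qquad(c_j-c_j^--t^-)\,c_j=0 . \tag{14}$$

For each Diophantine equation, also impose its homogeneous form:

$$q_i=t,\qquad q_i+q_j=q_l,\qquad\text{or}\qquad q_iq_j=tq_l . \tag{15}$$

Suppose $(n_j)$ is a Diophantine solution and $\tau>0$. Let all variables vanish at time $-1$. For $k\ge0$ keep $\tau$ constant and put

$$t=\tau^2,\qquad q_j=n_jt,\qquad c_{j,k}=t\,\big(k\bmod(n_j+1)\big). \tag{16}$$

Then (13)–(15) hold for all $k\ge0$.

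Conversely, consider a stationary random solution, on the event that $t_k\neq0$ for some $k$. By (13), $t$ and all $q_j$ are constant from then on. By (14), at each later step the counter $c_j$ either increases by $t$ or is reset from $q_j$ to $0$.

A stationary real sequence almost surely does not tend to infinity, so resets occur infinitely often. Between two consecutive resets the counter climbs from $0$ to $q_j$ in steps of $t$. Thus each $q_j/t$ is a nonnegative integer, and by (15) these integers solve the Diophantine system. If that system is unsolvable, it follows that $\tau=0$ almost surely.

**Encoding as (7).** Apart from $t=\tau^2$, each quadratic equation above is a rational linear relation among squares of rational linear forms in $(V,V^-)$. Let $\mathcal L$ be a finite list containing these forms and the coordinates of $V$. Introduce the following gains:

- one gain $\theta_1$, with $d=0$;
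- a pair $\theta_\ell^\pm$ for each $\ell\in\mathcal L$, with $d=0$;
- a pair $\tilde\theta_\ell^\pm$ for each coordinate $\ell$ of $V$, with $d=1$.

Define $\tau_k=-\theta_{1,k}$. Define the coordinates of $V_k$ as the half differences of their pairs $\theta^\pm_{\ell,k}$, and those of $V_k^-$ as the half differences of $\tilde\theta^\pm_{\ell,k}$. Impose

$$\theta^\pm_{\ell,k}=-\tau_k\pm\ell(V_k,V_k^-),\qquad\tilde\theta^\pm_{\ell,k+1}=-\tau_k\pm\ell(V_k). \tag{17}$$

These equations are linear in $(\theta_k,\psi_k)$, and they imply $V^-_{k+1}=V_k$. They also give

$$\tau^2=\theta_1^2,\qquad\ell^2=\tfrac12\big[(\theta_\ell^+)^2+(\theta_\ell^-)^2\big]-\theta_1^2 .$$

So (13)–(15) become linear in $(\theta_k,\psi_k)$ too. Together with (17), they define $E_1$ and $E_2$.

In the solution (16), every form $\ell$ is $O(\tau^2)$. For small $\tau$ all gains therefore lie in $[-2,0]$. The gains $\tilde\theta$ vanish at time $0$, which proves (a).

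By (17), for $k\ge1$ the sum $\mathbf 1^T\theta_k$ is a linear combination of $\tau_k$ and $\tau_{k-1}$. With stationarity, this proves (b). ∎

## Appendix IV: Proof of Theorem 11(b)

Fix a policy. Take any sequence of attacks and horizons $T\to\infty$ with $IF_{T+1}\to0$. It suffices to show that $DP_{T+1}\to0$. Let $k$ be uniform on $\{0,\dots,T\}$, and let $\bar{\mathbb E}$ denote expectation including the average over $k$.

**Step 1: energy balance.** Apply (4) and (5), with both signs, to the energy of each block of $z_{1:T+1}$. The average energy of each block tends to its nominal value. No attacker's reading depends on $u$ or $v$, so all attack inputs are independent of $v$. Hence

$$\bar{\mathbb E}|\varepsilon_k^j|^2\to0\qquad(j=3,4,5), \tag{18}$$

$$\bar{\mathbb E}\big[|a^1_k|^2+2X_k^Ta^1_k\big]\to0,\qquad\bar{\mathbb E}\big[|a^2_k|^2+2Y_k^Ta^2_k\big]\to0 . \tag{19}$$

In particular, $\bar{\mathbb E}|a_k^1|^2$ and $\bar{\mathbb E}|a_k^2|^2$ are bounded. So are the second moments of the gains

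$$\theta_{i,k}=\mathbb E[a^1_{i,k}X_{i,k}\mid\text{seed}],\qquad\theta'_{i,k}=\mathbb E[a^2_{i,k}Y_{i,k}\mid\text{seed}].$$

**Step 2: the first two attackers are nearly linear.** Fix $i$, $k$ and the seed, and let $\|\cdot\|$ be the conditional $L^2$ norm. The sequences $X$ and $\tilde Y=ZY$ are independent standard Gaussian families. Put

$$f=a^1_{i,k},\qquad g=a^2_{i,k-d_i},\qquad h=a^3_{i,k}.$$

These are functions of $X$, $\tilde Y$ and $X+\tilde Y$, respectively. Let $\varepsilon=h-f-g=\varepsilon^3_{i,k}$.

A subscript $n$ denotes the component of degree $n$ in the Hermite expansion. For $n\ge2$, split $h_n$ orthogonally into a part depending only on $X$, a part depending only on $\tilde Y$, and a mixed part. The first two each have squared norm $2^{-n}\|h_n\|^2$. This is at most half the squared norm of the mixed part.

The mixed part of $h_n$ is also the mixed part of $\varepsilon_n$. Moreover, $f_n$ is the difference of the $X$ parts of $h_n$ and $\varepsilon_n$. Hence $\|f_n\|^2\le2\|\varepsilon_n\|^2$, and likewise for $g_n$. Both $f$ and $g$ are therefore within $\sqrt2\,\|\varepsilon^3_{i,k}\|$ of their affine parts.

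**Step 3: they are nearly diagonal.** Let $f_{jl}$ and $g_{jl}$ be the coefficients of $X_{j,l}$ and $\tilde Y_{j,l}$ in these affine parts. The variable $X_{j,l}-\tilde Y_{j,l}$ is independent of $o^3$, and $jX_{j,l}-\tilde Y_{j,l}$ is independent of $o^4$. Correlating them with $\varepsilon^3_{i,k}$ and $\varepsilon^4_{i,k}$ gives

$$|f_{jl}-g_{jl}|\le\sqrt2\,\|\varepsilon^3_{i,k}\|,\qquad|jf_{jl}-ig_{jl}|\le\sqrt{1+r^2}\,\|\varepsilon^4_{i,k}\| .$$

For $j\ne i$, these inequalities bound both coefficients.

Combining Steps 2 and 3 with (18), we can write, for $k<T$,

$$a^1_k=m^1_k+\operatorname{diag}(\theta_k)X_k+\rho^1_k,\qquad a^2_k=m^2_k+\operatorname{diag}(\theta'_k)Y_k+\rho^2_k . \tag{20}$$

Here $m_k^1$ and $m_k^2$ depend only on the seed and $(X,Y)_{<k}$, and

$$\bar{\mathbb E}\Big[\mathbf 1_{k<T}\Big(|\rho_k^1|^2+|\rho_k^2|^2+\sum_i|\theta'_{i,k}-\theta_{i,k+d_i}|^2\Big)\Big]\to0 . \tag{21}$$

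**Step 4: the gains nearly satisfy (7).** The small terms $\rho^1$ might carry a message to attacker 5, so we must bound what she can learn.

Fix $k<T$, and let $\mathcal G$ be generated by the seed, $(X,Y)_{<k}$ and $X_k^\perp$. Write $X_k=X_k^\perp+\chi\mathbf 1$. Given $\mathcal G$, the variables $\chi\sim\mathcal N(0,1/r)$ and $Y_k\sim\mathcal N(0,I)$ are independent.

Attacker 1 does not read $Y$. Given $\mathcal G$, therefore, $\varphi=\Gamma_0a^1_k+\Gamma_1X_k$ is a function of $\chi$, and $W_k=Y_k-\varphi$ is the output of an additive Gaussian channel. The mutual information between $\chi$ and $W_k$ is at most $\frac12\mathbb E[|\varphi|^2\mid\mathcal G]$. A Gaussian variable of variance $\sigma^2$, observed with mutual information $I$, has mean square estimation error at least $\sigma^2e^{-2I}$ [25]. Thus every estimate of $\chi$ from $\mathcal G$ and $W_k$ has conditional mean square error at least

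$$r^{-1}\exp\big(-\mathbb E[|\varphi|^2\mid\mathcal G]\big). \tag{22}$$

The input $a^5_{k+1}$ is measurable with respect to $\mathcal G$ and $W_k$. Substitute (20) and $Y_k=W_k+\varphi$ into the definition of $\varepsilon^5_{k+1}$. This gives

$$\Delta_k\chi-F=-\varepsilon^5_{k+1}-E_1\rho^1_k-E_2\rho^2_k-E_2\operatorname{diag}(\theta'_k)\Gamma_0\rho^1_k,$$

where $F$ is measurable with respect to $\mathcal G$ and $W_k$, and

$$\Delta_k=E_1\theta_k+E_2\operatorname{diag}(\theta'_k)(\Gamma_0\theta_k+\Gamma_1\mathbf 1).$$

By (22), for a constant $C$ depending only on the plant,

$$|\Delta_k|^2\le C\,(1+|\theta'_k|^2)\;e^{\mathbb E[|\varphi|^2\mid\mathcal G]}\;\mathbb E\big[|\varepsilon^5_{k+1}|^2+|\rho_k^1|^2+|\rho_k^2|^2\,\big|\,\mathcal G\big].$$

With $k$ uniform, the first two random factors are bounded in probability by Step 1. The last tends to zero in probability by (18) and (21). Hence $\Delta_k\to0$ in probability. Using (21) once more,

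$$E_1\theta_k+E_2\psi_k\to0\quad\text{in probability}. \tag{23}$$

**Step 5: passage to the limit.** Set $\theta_l=0$ for $l>T$. The laws of the sequences $(\theta_{k+l})_{l\ge0}$ are tight in the product topology, because each coordinate has bounded second moment. A shift by one step changes these laws by $O(1/T)$ in total variation. Every limit law is therefore stationary, and by (23) it is supported on solutions of (7).

By Lemma 12(b), $\mathbf 1^T\theta_k\to0$ in probability. The bounded second moments then give

$$\bar{\mathbb E}[X_k^Ta^1_k]=\bar{\mathbb E}[\mathbf 1^T\theta_k]\to0 .$$

A single time step contributes $O(T^{-1/2})$ to the mean of any gain. So (21) also gives

$$\bar{\mathbb E}[Y_k^Ta_k^2]=\bar{\mathbb E}[\mathbf 1^T\theta'_k]\to0 .$$

By (19), $\bar{\mathbb E}|a_k^1|^2$ and $\bar{\mathbb E}|a_k^2|^2$ tend to zero. Together with (18), this shows $DP_{T+1}\to0$. ∎
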